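\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{defn}{Definition}
\newtheorem{assum}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{coro}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\sat}{\operatorname{sat}}

\title{\bf Sharp offset bounds for set input-to-state stabilization of input-affine systems under small time-varying input delays}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A small input delay preserves input-to-state stability (ISS) of a compact set only up to an offset. We study how small this offset can be made for a smooth input-affine plant whose delay is unknown, time-varying and at most $\delta$. Suppose that the set is an exponentially stable periodic orbit of the nominal loop, and that the input directions are independent and span the normal space except at isolated points. Among causal controllers whose commands approach the nominal feedback as $\delta\to0$, the least offset is $(c\,\Gamma+o(1))\delta^2$. The coefficient $\Gamma$ is explicit, and $c$ is universal: it equals $1/4$ for aperiodic sampling, $1/2$ for order-preserving delays and $7/12$ for arbitrary delays. If no input direction is tangent to the orbit, no causal controller of any kind does better. When $\Gamma>0$, the nominal feedback has an offset of order at least $\delta$. One square-root law attains all three constants. If the inputs span the normal space everywhere, this law is static and, under a nondegeneracy condition, retains the nominal ISS gain. For an arbitrary exponentially stable compact set and independent input directions, a dynamic version attains $2c$ in place of $c$. For sampling, this factor two cannot be reduced.
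\end{abstract}

\section{Introduction}
A command sent through a network reaches the actuator after a delay that varies and is not known in advance. The usual practice is to design the feedback as if there were no delay, and then to show that a small delay does little harm.

For equilibria this approach is well developed. Teel \cite{teel} used a Razumikhin-type theorem to show that ISS survives a small input delay with the same gain, at the price of a restriction on the data and an offset in the estimate. Under further conditions, such as local exponential stability, the offset vanishes \cite{mazenc,wanglin}. Robustness of linear predictor feedback to delay perturbations of unrestricted rate is treated in \cite{karafyllis}.

In oscillation, tracking and synchronization problems the target is a set. Delay robustness of multistable systems is studied in \cite{efimov}. Sinha, Mor\u{a}rescu and Srikant \cite{sinha} extended Teel's result to compact invariant sets, with nonlinear oscillators as the motivating examples. Their theorem retains the ISS gain, and its offset tends to zero with the delay at an unspecified rate. For sets, exponential stability does not remove the offset. The nominal command keeps changing while the state moves along the set, so a late command is wrong even on the target. A related fragility of oscillatory agreement in linear networks is established in \cite{barkai}.

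This raises the question of how much of the offset is due to the chosen feedback and how much is forced by the delay. We answer it for smooth input-affine plants with full state measurement and a small delay bound $\delta$. We consider aperiodic sampling, order-preserving delays and arbitrary delays, to which correspond the constants
\begin{equation}\label{constants}
c_1=\tfrac14,\qquad c_2=\tfrac12,\qquad c_3=\tfrac7{12}.
\end{equation}
Let $\Gamma$ be the largest normal component, on the target set, of the input matrix times the rate of change of the nominal command. The contributions are as follows.
\begin{enumerate}
\item If the target is a manifold in which every orbit is dense, such as a periodic orbit, no small causal modification of the nominal feedback has offset below $(c_i\Gamma-o(1))\delta^2$. If no input direction is tangent to the target, this holds for every causal controller (Theorem~\ref{lower}).
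\item If the target is a manifold and the inputs span its normal space, an explicit static feedback has offset $(c_i\Gamma+o(1))\delta^2$ and the nominal ISS gain. Here the ISS-Lyapunov function must be nondegenerate and the gain at least linear near zero (Theorem~\ref{static}).
\item If the target is any exponentially stable compact set and the input directions are independent, a dynamic feedback has offset $(2c_i\Gamma+o(1))\delta^2$ and a linear gain. The factor two disappears for manifolds whose normal space is spanned by the inputs at a dense set of times along each orbit (Theorem~\ref{dynamic}).
\end{enumerate}
Together these give the exact asymptotics of the least offset (Corollary~\ref{exact}).

Section~\ref{prelim} sets up the problem. Section~\ref{main} solves a model problem, transfers the solution to nonlinear plants, and compares the results with earlier work. Section~\ref{examples} gives three examples, and Section~\ref{conclusion} lists what remains open.

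\section{Preliminaries}\label{prelim}
We write $|\cdot|$ for the Euclidean norm, $|x|_A$ for the distance from $x$ to $A$, $\|w\|$ for the essential supremum of $|w(t)|$, and $r_+=\max\{r,0\}$. The map $\sat_B$ is the projection onto the ball of radius $B$ about the origin, and $M^\dagger$ is the Moore--Penrose inverse. For a vector $a$, $[r,r']a$ is the segment $\{\theta a:r\le\theta\le r'\}$. The classes $\mathcal K_\infty$ and $\mathcal{KL}$ have their usual meaning. A \emph{manifold} is a compact smooth submanifold without boundary, of positive codimension. Some state coordinates may be angles. Constants denoted by $C$ or implied by $O(\cdot)$ do not depend on $\delta$, on time or on the solution.

\subsection{The loop without delay}
Consider the plant
\begin{equation}\label{plant}
\dot x(t)=f(x(t),w(t))+g(x(t))\,u(t-\tau(t)),
\end{equation}
with state $x\in\R^n$, command $u\in\R^m$ and measurable disturbance $w$. The maps $f$, $g$ and the nominal feedback $k$ are smooth. Put
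\[
F(x)=f(x,0)+g(x)k(x),\qquad \kappa(x)=Dk(x)F(x),
\]
and let $\Phi_t$ be the flow of $F$. Thus $\kappa$ is the rate of change of the nominal command.

Our standing hypothesis is the Lyapunov condition of \cite{sinha}. We impose it on a sublevel set, because a periodic orbit cannot be globally asymptotically stable in $\R^n$.

\begin{assum}\label{standing}
The set $A$ is nonempty and compact. There are a smooth function $V$, functions $\alpha_1,\alpha_2,\alpha_3,\gamma\in\mathcal K_\infty$ and $v^*\in(0,\infty]$ such that $\alpha_1(|x|_A)\le V(x)\le\alpha_2(|x|_A)$ and, for $V(x)<v^*$,
\[
|x|_A\ge\gamma(|w|)\implies \nabla V(x)\big(f(x,w)+g(x)k(x)\big)\le-\alpha_3(|x|_A).
\]
\end{assum}

The \emph{nominal gain} is $\tilde\gamma=\alpha_1^{-1}\circ\alpha_2\circ\gamma$. We call $A$ \emph{exponentially stable} if $|\Phi_tx|_A\le Ce^{-\lambda t}|x|_A$ for some $\lambda>0$, all $t\ge0$ and all $x$ near $A$. An exponentially stable manifold satisfies Assumption~\ref{standing} with a small $v^*$, a linear $\gamma$, and $V(x)=\int_0^T|\Phi_tx|_A^2\,dt$ near $A$, where $T$ is large.

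The coefficient in our bounds is
\begin{equation}\label{Gamma}
\Gamma=\limsup_{\theta\to0}\ \max_{p\in A}\frac{|p+\theta g(p)\kappa(p)|_A}{|\theta|}\ \le\ \max_{A}|g\kappa|.
\end{equation}
Suppose that $A$ is a manifold. Then $F$ is tangent to $A$. For $x$ near $A$, let $\pi x$ be the nearest point of $A$ and let $\sigma=x-\pi x$, so that $|\sigma|=|x|_A$. Let $\Pi(p)$ be the orthogonal projection onto the normal space at $p\in A$, and put
\[
G(p)=\Pi(p)g(p),\qquad a(p)=G(p)\kappa(p),\qquad
\Gamma_0=\inf_{p\in A}\ \sup_{t\ge0}|a(\Phi_tp)|.
\]
In this case $\Gamma=\max_A|a|$, and $\Gamma_0=\Gamma$ if every forward orbit in $A$ is dense in $A$. We say that the inputs \emph{span} at $p$ if $G(p)$ maps onto the normal space. We call them \emph{transversal} if $G(p)$ is injective for every $p\in A$. For transversal inputs the tangency of $F$ determines $k$ on $A$, so $\Gamma$ and $\Gamma_0$ depend only on the plant and the set.

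\subsection{The loop with delay}
\begin{defn}[Delay classes]
The class $\D_3(\delta)$ consists of all Borel functions $\tau:[0,\infty)\to[0,\delta]$. The class $\D_2(\delta)$ consists of those for which $t-\tau(t)$ is nondecreasing. The class $\D_1(\delta)$ consists of those for which $t-\tau(t)=t_j$ on $[t_j,t_{j+1})$, where $t_0\le0$, $0<t_{j+1}-t_j\le\delta$ and $t_j\to\infty$.
\end{defn}

Thus $\D_1\subset\D_2\subset\D_3$. In each class, a delay given on $[0,t)$ can be continued by $\tau(t+r)=r$ for $0\le r<\delta$. The actuator then applies $u(t)$ for a time $\delta$. We call this \emph{holding at $t$}.

Fix $0<v_0<v_1<v_2<v^*$ and put $Q=\{V\le v_2\}$. Fix also $\Delta_u>0$, and $\Delta_w>0$ with $\alpha_2(\gamma(\Delta_w))\le v_0$. We always impose the restriction
\[
V(x(0))\le v_0,\qquad \|w\|\le\Delta_w,\qquad |u|\le\Delta_u\ \text{ on }[-\delta,0).
\]
It can be arbitrarily large when $v^*=\infty$.

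\begin{defn}[Controllers]
A controller is a rule that determines $u(t)$ from $t$, the state on $[0,t]$ and the delay on $[0,t)$. It may depend on $\delta$ and on the class. A solution of the closed loop, with $u$ Borel and locally bounded, is called a run. We require that every run on $[0,t]$ can be continued to $[0,\infty)$ under every continuation of the delay in the class. Runs need not be unique.
\end{defn}

Access to past delays only strengthens the lower bound; the controllers we construct do not use it. Define the correction and the actuator error by
\[
\tilde u(t)=u(t)-k(x(t)),\qquad e(t)=u(t-\tau(t))-k(x(t)).
\]
When $A$ is a manifold, $D\sigma=\Pi$ and $\Pi F=0$ on $A$. Hence, near $A$,
\begin{equation}\label{normal}
\dot\sigma=G(\pi x)\,e+O\big(|\sigma|(1+|e|)+|w|\big).
\end{equation}

\begin{defn}[Least offset]
For $\eta\in(0,\infty]$, $\mu_i(\delta,\eta)$ is the infimum of the numbers $\mu$ for which some controller gives
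\[
\limsup_{t\to\infty}|x(t)|_A\le\mu,\qquad \limsup_{t\to\infty}|\tilde u(t)|\le\eta
\]
along every run with $w=0$ and $\tau\in\D_i(\delta)$.
\end{defn}

The offset in any ISS estimate is at least $\mu_i(\delta,\infty)$. A small $\eta$ expresses that the controller must preserve the nominal motion. Without it, a controller with tangential inputs could simply stop the oscillation.

We close with a standard comparison result and a coarse estimate.

\begin{prop}[{\cite[Lemma 1]{teel}}]\label{comparison}
For each $\alpha\in\mathcal K_\infty$ there is $\beta\in\mathcal{KL}$ with the following property. If $v\ge0$ is locally absolutely continuous, $\bar v\ge0$, and $\dot v\le-\alpha(v)$ almost everywhere on $\{v\ge\bar v\}$, then $v(t)\le\max\{\beta(v(t_0),t-t_0),\bar v\}$ for $t\ge t_0$.
\end{prop}

\begin{lemma}\label{coarse}
There is $C_0$ such that, for all $M,r>0$ and all sufficiently small $\delta$, the following holds. If $|\tilde u(t)|\le M\delta$ whenever $t\ge0$ and $x(t)\in Q$, then $V(x(t))\le v_1$ and $|\dot x|\le C_0$ for all $t\ge0$. For $t\ge\delta$,
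\begin{gather}
|e(t)-\tilde u(t-\tau)|\le C_0\delta,\label{ecoarse}\\
|x|_A\ge\max\{\gamma(\|w\|),r\}\implies\dot V\le-\tfrac12\alpha_3(|x|_A).\label{Vcoarse}
\end{gather}
For $t\ge2\delta$,
\begin{equation}\label{efine}
e(t)=\tilde u(t-\tau)-\tau\kappa(x(t))+O(\delta^2+\delta\|w\|).
\end{equation}
\end{lemma}
\begin{proof}
We may assume $\alpha_2(r)\le v_0$ and $M\delta\le1$. While $x$ stays in $Q$, the applied input, and hence $\dot x$, is bounded independently of $M$. Since $k$ is smooth, this gives \eqref{ecoarse}. Then $e=O(\delta)$ for $t\ge\delta$, and Assumption~\ref{standing} gives \eqref{Vcoarse}. The function $V$ grows by $O(\delta)$ on $[0,\delta]$ and afterwards decreases whenever $V\ge v_0$. Thus $V\le v_1$ throughout. Finally, $\frac d{dt}k(x)=\kappa(x)+O(\delta+\|w\|)$ for $t\ge\delta$, and integration over $[t-\tau,t]$ gives \eqref{efine}.
\end{proof}

\section{Main Results}\label{main}
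\subsection{A model problem}
Measure time in units of $\delta$ and the normal deviation in units of $-\delta^2a$. Then \eqref{normal} and \eqref{efine} suggest the scalar equation
\[
\dot z(t)=\tau(t)-b(t-\tau(t)),\qquad 0\le\tau\le1,
\]
where $b$ is the scaled correction. We show that the narrowest interval in which a controller can keep $z$ has length $2c_i$, and that $b=\sqrt{2z}$ achieves it. Both statements are proved in a form that tolerates small errors.

\begin{lemma}\label{game}
Let $i\in\{1,2,3\}$ and $0<W<2c_i$. There are $N,\nu>0$ for which the following is impossible. Time is scaled so that $\delta=1$, and a run is fixed up to a time that we call $0$. To each of its continuations in $\D_i$ are attached real functions $z$ and $b$, whose values at $t$ are determined by the run up to $t$. On every continuation, $z$ is absolutely continuous and
\begin{equation}\label{gameeq}
|z|\le W/2,\qquad |\dot z(t)-\tau(t)+b(t-\tau(t))|\le\nu\qquad\text{on }[0,N].
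\end{equation}
\end{lemma}
\begin{proof}
Let $\nu$ be small and $N=3/\nu+3$. We use only that the values of $z$ lie in an interval of length $W$, so we may add a constant to $z$. Holding at $t$ gives
\begin{equation}\label{hold}
\big|z(t+r)-z(t)+r\,b(t)-\tfrac12r^2\big|\le\nu r,\qquad 0\le r\le1.
\end{equation}
If $z\ge0$ during this hold, then
\begin{equation}\label{brake}
b(t)\le\phi(z(t))+\nu,\qquad\text{where }\ \phi(z)=\inf_{0<r\le1}\Big(\frac zr+\frac r2\Big).
\end{equation}
Since $b(t)$ is fixed before the hold begins, \eqref{brake} holds whether or not the hold takes place. The function $\phi$ is concave and nondecreasing on $[0,\infty)$, and $\phi(z)=\sqrt{2z}$ for $z\le\frac12$.

\emph{Classes $\D_1$ and $\D_2$.} Whenever some continuation lowers $z$ by more than $\nu$ within two time units, follow it to that moment. This can happen fewer than $W/\nu$ times. We therefore reach a time, at most $N-2$, at which no such continuation exists. Call this time $0$ and normalize $z(0)=\nu$. Now $z\ge0$ on $[0,2]$ on every continuation, so \eqref{brake} holds on $[0,1]$. In particular $b(0)\le\sqrt{2\nu}+\nu$.

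Hold at $0$ and put $\omega=|b(0)|+2\sqrt\nu$. By \eqref{hold},
\[
2z(r)\le(r+\omega)^2\ \ (0\le r\le1),\qquad z(1)-z(0)\ge\tfrac12+\omega-O(\sqrt\nu).
\]
For small $\nu$ this contradicts $W<\frac12$, which settles $i=1$. It also settles $i=2$ if $\omega\ge1$. If $i=2$ and $\omega<1$, continue from time $1$ with $\tau=1$, which preserves order. For $r\le1-\omega$, \eqref{brake} gives $b(r)\le r+\omega+\nu$. Hence
\[
W\ge z(2-\omega)-z(0)\ge\tfrac12+\omega+\int_0^{1-\omega}(1-r-\omega)\,dr-O(\sqrt\nu)=1+\tfrac12\omega^2-O(\sqrt\nu).
\]
This contradicts $W<1$ for small $\nu$.

\emph{Class $\D_3$.} Normalize so that $0\le z\le W$. Then \eqref{brake} holds on $[0,N-1]$ on every continuation. Let $z_0$ belong to a continuation with $\tau\equiv0$. For $s\in I=[1,1+1/\nu]$, let $z_s$ belong to one that agrees with it up to time $s$ and has $\tau=1$ afterwards. On $[s,s+1]$ the actuator replays the commands of $[s-1,s]$. Therefore, for $0\le r\le1$,
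\[
|z_s(s+r)-E(s,r)|\le2\nu,\qquad E(s,r):=z_0(s)+r+z_0(s-1+r)-z_0(s-1).
\]
The commands issued on $[s,s+1]$ obey \eqref{brake} and act on $[s+1,s+2]$. Thus, for $0\le\rho\le1$,
\begin{equation}\label{replay}
W\ge z_s(s+1+\rho)\ge E(s,1)+\int_0^\rho\big[1-\phi(E(s,r)+2\nu)\big]dr-4\nu .
\end{equation}
Let $\bar z\ge0$ be the mean of $z_0$ over $I$, and put $\zeta=\bar z+4\nu$. The mean of $E(\cdot,r)$ over $I$ differs from $\bar z+r$ by at most $W\nu\le2\nu$. Average the right side of \eqref{replay} over $I$ and apply Jensen's inequality:
\[
W\ge\zeta+1+\int_0^\rho\big[1-\phi(\zeta+r)\big]dr-10\nu .
\]
With $\rho=(\frac12-\zeta)_+$ this gives
\[
W\ge\frac32-\int_0^{1/2}\sqrt{2r}\,dr-10\nu=\frac76-10\nu,
\]
a contradiction for small $\nu$.
\end{proof}

For the converse we need a vector version of the square-root law that remains continuous where $a$ vanishes. Given $Z,a\in\R^d$, let $\theta a$ be the point of $[0,2]a$ nearest to $Z$, with $\theta=0$ if $a=0$. Define
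\begin{equation}\label{Psi}
\Psi(Z,a)=\sat_B\Big(\sqrt{2\theta}\,a+\tfrac14(Z-\theta a)\Big).
\end{equation}
This map is continuous. The argument of $\sat_B$ equals $\frac14Z+\psi a$ with $0\le\psi\le\frac32$.

\begin{lemma}\label{fast}
Let $i\in\{1,2,3\}$, $\bar a\ge0$ and $B>5\bar a$. For all $R,\epsilon>0$ there are $T,\nu>0$ with the following property. Let $Z,a:[-T-1,0]\to\R^d$ be Lipschitz, with $|Z|\le R$, $|a|\le\bar a$ and $|a(t)-a(0)|\le\nu$. Suppose that, on $[-T,0]$,
\begin{equation}\label{fasteq}
\dot Z(t)=\tau a(t)-\Psi\big(Z(t-\tau),a(t-\tau)\big)+P(t),
\end{equation}
where $|P|\le\nu$ and $\tau$ is a time shift of a delay in $\D_i(1)$. Then $Z(0)$ lies within $\epsilon$ of $[0,2c_i]\,a(0)$.
\end{lemma}
\begin{proof}
Otherwise take counterexamples with $T\to\infty$ and $\nu\to0$. The Arzel\`a--Ascoli theorem and Mazur's lemma give a constant vector $a$ and a bounded Lipschitz function $Z$ on $(-\infty,0]$ such that $Z(0)\notin[0,2c_i]a$ and, almost everywhere,
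\begin{equation}\label{limit}
\dot Z(t)\in\operatorname{co}\{ra-\Psi(Z(t-r),a):0\le r\le1\}.
\end{equation}
For $i\le2$, Helly's theorem lets us assume that the functions $t-\tau(t)$ converge pointwise to a nondecreasing function $\varsigma$. Then $Z$ solves \eqref{fasteq} with $P=0$ and $\tau=t-\varsigma(t)$. For $i=1$, moreover, $\varsigma$ equals $\varsigma(t)$ on $(\varsigma(t),t]$ for every $t$. We show that $Z(t)\in[0,2c_i]a$ for all $t$.

\emph{Step 1: reduction to one dimension.} Put $S=\sup|Z|>0$, $D=\frac32|a|$ and $\rho_0=\min\{1,B/(\frac S4+D)\}$. Each vector in braces in \eqref{limit} has the form $-\frac\rho4Z(t-r)+y$, where $\rho_0\le\rho\le1$ and $y$ is a multiple of $a$ with $|y|\le D$. Hence $|\dot Z|\le\frac S4+D$, and where $|Z|>\frac S4+D$ we have
\[
\tfrac d{dt}|Z|\le D-\tfrac{\rho_0}4\big(|Z|-\tfrac S4-D\big).
\]
Suppose $S>7D$. Then $\frac14(\frac34S-D)$ exceeds both $D$ and $\frac13(\frac S4+D)$. Since $B>3D$, the right side is negative at $|Z|=S$. So $|Z|$ decreases at a uniform rate whenever it is near $S$, which is impossible for a function on $(-\infty,0]$ with supremum $S$.

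Thus $S\le7D$, so $a\ne0$ and the saturation is inactive. The same argument with $D=0$ shows that the component of $Z$ orthogonal to $a$ vanishes. Therefore $Z=za$, with $|z|\le11$ and
\[
\dot z(t)\in\operatorname{co}\{r-\varphi(z(t-r)):0\le r\le1\}.
\]
Here $\varphi(z)$ equals $z/4$ for $z<0$, $\sqrt{2z}$ for $0\le z\le2$, and $2+(z-2)/4$ for $z>2$. It is increasing, and $\varphi(z)\le\sqrt{2z}$ on $[0,11]$.

\emph{Step 2: the lower end of the interval.} Let $b(t)=\max_{0\le r\le1}[\varphi(z(t-r))-r]$, so that $b$ is continuous and $\dot z\ge-b$. We claim that
\begin{equation}\label{safe}
z\ge\tfrac12b_+^2 .
\end{equation}
Suppose instead that $E=\sup(\frac12b_+^2-z)>0$, and put $y=\sqrt{2(z+E)}$. Then $\dot z\ge-y$, so $y(t)\ge y(t-r)-r$. Let $\omega=\sqrt{22+2E}-\sqrt{22}>0$.

If $b(t)\ge0$, a maximizing $r$ has $z(t-r)\in[0,11]$. Hence $y(t-r)\ge\varphi(z(t-r))+\omega$, and so $y(t)\ge b(t)+\omega$. This gives $\frac12b_+^2-z\le E-\frac12\omega^2$ at $t$.

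If $b(t)<0$, then $z$ has been increasing since the last earlier time at which $b=0$, so the same bound holds at $t$. If there is no such time, $z$ is increasing on $(-\infty,t]$ and has a limit $z_\infty$ at $-\infty$. There $b$ tends to $\varphi(z_\infty)$, and boundedness of $z$ forces $\varphi(z_\infty)\ge0$. Hence $z(t)\ge0$.

Altogether $E\le\max\{E-\frac12\omega^2,0\}$. This contradiction proves \eqref{safe}.

\emph{Step 3: the upper end.} Since $z\ge0$, we have $\dot z\le1$. Suppose $z(t)>\frac12$. There is a last earlier time $t_1$ with $z(t_1)=\frac12$. Indeed, otherwise $z$ would be decreasing on $(-\infty,t]$, with $\dot z\le1-\varphi(z(t))<0$, and so would be unbounded.

Let $\ell:[0,1]\to[0,1]$ be nonincreasing with $\varphi(z(t_1-r))\ge\ell(r)$. On $[t_1,t]$ we have $\varphi(z)\ge1$. For $s\in[t_1,t]$ it follows that $\dot z(s)\le1-\ell(t_1+1-s)$ if $s\le t_1+1$, and $\dot z(s)\le0$ otherwise. Therefore
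\begin{equation}\label{top}
z(t)\le\tfrac32-\int_0^1\ell(r)\,dr .
\end{equation}
Because $\dot z\le1$, we may take $\ell(r)=\sqrt{(1-2r)_+}$. This gives $z\le\frac76$ in all three cases and settles $i=3$. In particular $\varphi(z)=\sqrt{2z}$ throughout, and \eqref{safe} shows that $U(t)=t+\sqrt{2z(t)}$ is nondecreasing.

For $i=2$ we have $\dot z=t-U(\varsigma(t))$, so $z-\frac12t^2$ is concave. At points of differentiability, $0\le z(t-r)\le z(t)-r\dot z(t)+\frac12r^2$ for all $r\ge0$. Hence $\dot z\le\sqrt{2z}$. We may therefore take $\ell(r)=1-r$ in \eqref{top}, which gives $z\le1$.

For $i=1$, integration from $\varsigma(t)$ to $t$ gives, almost everywhere,
\[
2z(t)=\big(\tau(t)-\sqrt{2z(\varsigma(t))}\big)^2=\dot z(t)^2 .
\]
As $\dot z\le1$, this forces $\dot z<0$ wherever $z>\frac12$. That is incompatible with $z(t)>z(t_1)$, so $z\le\frac12$.
\end{proof}

\subsection{The offset that cannot be avoided}
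\begin{theo}\label{lower}
Let Assumption~\ref{standing} hold, let $A$ be a manifold, and let $i\in\{1,2,3\}$. For every $\epsilon>0$ there is $\eta>0$ such that, for all sufficiently small $\delta$,
\[
\mu_i(\delta,\eta)\ge(c_i\Gamma_0-\epsilon)\,\delta^2 .
\]
If the inputs are transversal, one can take $\eta=\infty$.
\end{theo}
\begin{proof}
We may assume $\epsilon<c_i\Gamma_0$. Suppose that $\mu:=(c_i\Gamma_0-\epsilon)\delta^2>\mu_i(\delta,\eta)$. Then there is a controller under which every run with $w=0$ eventually satisfies
\begin{equation}\label{good}
|x|_A\le\mu,\qquad|\tilde u|\le2\eta .
\end{equation}

\emph{Step 1: a uniform starting time.} There is a run on a bounded interval, and a time $T$, such that all its continuations satisfy \eqref{good} on $[T,\infty)$. Otherwise every such run could be extended, by at least one time unit, to a moment where \eqref{good} fails. Repeating the extension would give a run that violates \eqref{good} at arbitrarily late times. Extend the chosen run to time $T$ if necessary. From now on we consider only its continuations.

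\emph{Step 2: transversal inputs force small corrections.} Suppose the inputs are transversal, and put $h(x)=G(\pi x)^\dagger\sigma$. Then $Dh\,g=I+O(|\sigma|)$ and $Dh\,F=O(|\sigma|)$. Hold at a time $t\ge T$, and write $e_0=\tilde u(t)$. During the hold $|\sigma|\le\mu$ and $|\dot x|\le C(1+|e_0|)$, so
\[
\tfrac d{dt}h(x)=e_0+O\big(\delta(1+|e_0|)\big).
\]
Integration over the hold gives $\delta|e_0|\le C\mu+C\delta^2(1+|e_0|)$. Hence $|\tilde u(t)|\le C\delta$. So for transversal inputs and small $\delta$, the first bound in \eqref{good} implies the second, for any fixed $\eta>0$. It remains to reach a contradiction when $\eta$ is small.

\emph{Step 3: reduction to the model.} For $t\ge T+2\delta$ we have $\dot x=F(x)+O(\eta+\delta)$. Arguing as for \eqref{efine} and using \eqref{normal}, we get for $t\ge T+3\delta$
\begin{equation}\label{reduced}
\dot\sigma(t)=G(\pi x(t-\tau))\,\tilde u(t-\tau)-\tau\,a(\pi x(t))+O\big(\delta(\eta+\delta)\big).
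\end{equation}
By compactness, every orbit in $A$ meets the set $\{|a|>\Gamma_0-\epsilon/2\}$ within a time that depends only on $\epsilon$. By Gronwall's inequality, for small $\eta$ and $\delta$, any continuation reaches a time $t^*\ge T+3\delta$ at which $a^*=a(\pi x(t^*))$ satisfies $|a^*|\ge\Gamma_0-\epsilon$. Fix the run up to $t^*$. On its continuations, with $t=t^*+\delta s$, define
\[
z(s)=-\frac{\langle a^*,\sigma(t)\rangle}{|a^*|^2\delta^2},\qquad
b(s)=\frac{\langle a^*,G(\pi x(t))\,\tilde u(t)\rangle}{|a^*|^2\delta}.
\]
Then $|z|\le W/2$, where $W=2(c_i\Gamma_0-\epsilon)/(\Gamma_0-\epsilon)<2c_i$. Take $N$ and $\nu$ from Lemma~\ref{game}; they depend only on $W$. By \eqref{reduced}, the equation in \eqref{gameeq} holds on $[0,N]$ with error $O(\eta+N\delta)$. This is below $\nu$ when $\eta$ and $\delta$ are small, contradicting Lemma~\ref{game}.
\end{proof}

The unmodified feedback falls short of this bound by a full order.

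\begin{prop}\label{nominal}
Let Assumption~\ref{standing} hold, and let $A$ be a manifold with $\Gamma_0>0$. There is $\lambda>0$ such that, for small $\delta$, every run with $u=k(x)$, $w=0$ and sampling of period $\delta$ satisfies $\limsup_{t\to\infty}|x(t)|_A\ge\lambda\delta$.
\end{prop}
\begin{proof}
Suppose that eventually $|x|_A\le\mu\le\delta$. By \eqref{normal} and \eqref{efine}, $\dot\sigma=-\tau a(\pi x)+O(\mu+\delta^2)$. As in Step 3 above, there are arbitrarily late intervals, of a length $\ell$ independent of $\delta$, on each of which the component of $a(\pi x)$ along some unit vector is at least $\Gamma_0/2$. The mean of $\tau$ over such an interval is $\delta/2+O(\delta^2)$. Integration gives $2\mu\ge\ell\,(\Gamma_0\delta/4-C\mu-C\delta^2)$, and the claim follows.
\end{proof}

\subsection{A static feedback that retains the ISS gain}
Suppose that $A$ is a manifold and the inputs span at every point of $A$. Let $\chi$ be a smooth cutoff function, equal to $1$ near $A$ and supported where $\pi$ is smooth. With $G$ and $a$ evaluated at $\pi x$, define
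\begin{equation}\label{staticlaw}
u=k(x)+\delta\,\chi(x)\,G^\dagger\,\Psi\big(c_ia-\sigma/\delta^2,\ a\big).
\end{equation}
This feedback is continuous and differs from $k$ by $O(\delta)$. For small $\delta$, runs exist and can be continued forever, by Carath\'eodory's existence theorem and Lemma~\ref{coarse}.

\begin{theo}\label{static}
Let Assumption~\ref{standing} hold, let $A$ be a manifold, and let the inputs span at every point of $A$. Suppose that $V(x)/|x|_A^2$ is bounded away from zero near $A$, and that $\liminf_{r\to0}\gamma(r)/r>0$. Then there are $B>0$ and $\beta\in\mathcal{KL}$ such that, for every $\epsilon>0$ and all sufficiently small $\delta$, every run of \eqref{plant}, \eqref{staticlaw} with $\tau\in\D_i(\delta)$ satisfies
\begin{equation}\label{iss}
|x(t)|_A\le\max\big\{\beta(|x(0)|_A+\delta,\,t),\ \tilde\gamma(\|w\|),\ (c_i\Gamma+\epsilon)\delta^2\big\},\qquad t\ge0 .
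\end{equation}
\end{theo}

The term $\delta$ inside $\beta$ accounts for the arbitrary commands issued before time $0$.

\begin{proof}
\emph{Step 1: an offset of order $\delta^2$.} The Hessian $H$ of $V$ at a point of $A$ vanishes on the tangent space. There are $h_1,h_2>0$ such that $|H|\le h_2$ and $y^\top Hy\ge h_1$ for all unit normal vectors $y$. With $H$ and $G$ evaluated at $\pi x$,
\begin{equation}\label{hess}
\nabla V(x)g(x)e=\sigma^\top HGe+O(|\sigma|^2|e|).
\end{equation}
Let $\Psi(t)$ denote the value of $\Psi$ in \eqref{staticlaw} at time $t$. It is a normal vector, and $GG^\dagger=\Pi$. Hence, near $A$ and for $t\ge\delta$,
\begin{equation}\label{GG}
G(\pi x(t))\,\tilde u(t-\tau)=\delta\Psi(t-\tau)+O(\delta^2).
\end{equation}
By \eqref{ecoarse}, $|Ge-\delta\Psi(t-\tau)|\le C_1\delta+O(\delta^2)$, where $C_1=C_0\max_A|G|$ does not depend on $B$. Fix $B>5\Gamma$ with $Bh_1\ge h_2C_1+1$.

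Let $R$ be large and $r$ small. Consider a time $t\ge2\delta$ at which
\[
\max\{R\delta^2,\gamma(\|w\|)\}\le|\sigma(t)|\le r .
\]
Then $\|w\|\le C|\sigma(t)|$. On $[t-\delta,t]$, \eqref{normal} gives $|\dot\sigma|\le C(|\sigma|+\|w\|+\delta)$. Therefore
\[
|\sigma(t-\tau)-\sigma(t)|\le C(\delta+R^{-1})\,|\sigma(t)| .
\]
At time $t-\tau$ the argument of $\sat_B$ thus equals $-\sigma(t)/(4\delta^2)$, up to a relative error $O(\delta+R^{-1})$. The saturation is active, and
\[
\Psi(t-\tau)=-B\,\sigma(t)/|\sigma(t)|+O(\delta+R^{-1}).
\]
Substitution in \eqref{hess} gives
\[
\nabla V(x)g(x)e\le\delta|\sigma|\big(-Bh_1+h_2C_1+O(\delta+R^{-1}+r)\big).
\]
The implied constant does not depend on $R$ or $r$. Fix $R$ and $r$ so that the right side is negative for small $\delta$. Together with Assumption~\ref{standing} and \eqref{Vcoarse}, this shows that for $t\ge2\delta$
\[
|x|_A\ge\max\{\gamma(\|w\|),R\delta^2\}\implies\dot V\le-\tfrac12\alpha_3(|x|_A).
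\]
On $Q$ the function $V$ is bounded above and below by multiples of $|x|_A^2$, and on $[0,2\delta]$ the state moves by $O(\delta)$. Proposition~\ref{comparison} now gives $R_1$ and $\beta_0\in\mathcal{KL}$, both independent of $\delta$, with $\beta_0(s,0)\ge s$ and
\begin{equation}\label{rough}
|x(t)|_A\le\max\{\beta_0(s_0,t),\ \tilde\gamma(\|w\|),\ R_1\delta^2\},\qquad s_0=|x(0)|_A+\delta .
\end{equation}

\emph{Step 2: the constant.} Put $\beta(s,t)=\beta_0(s,(t-1)_+)$. If $\beta(s_0,t)$ or $\tilde\gamma(\|w\|)$ is at least $R_1\delta^2$, then \eqref{iss} follows from \eqref{rough}. This covers $t\le1$ when $\delta$ is small.

In the remaining case $t>1$, $\|w\|=O(\delta^2)$, and $|\sigma|\le R_1\delta^2$ on $[t-1,t]$. By \eqref{normal}, \eqref{efine} and \eqref{GG},
\[
\dot\sigma=\delta\Psi(\cdot-\tau)-\tau a+O(\delta^2)\qquad\text{on }[t-\tfrac12,t].
\]
With time measured in units of $\delta$, the bounded function $Z=c_ia-\sigma/\delta^2$ therefore satisfies \eqref{fasteq} with $P=O(\delta)$, and $a$ varies at rate $O(\delta)$. By Lemma~\ref{fast}, for small $\delta$, $Z(t)$ lies within $\epsilon$ of $[0,2c_i]a$. So $\sigma(t)/\delta^2$ lies within $\epsilon$ of $[-c_i,c_i]a$, which proves \eqref{iss}.
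\end{proof}

\subsection{General sets and fewer inputs}
When the inputs do not span, or $A$ is not a manifold, we apply the square-root law to the integral of the actuator error. Suppose that $g$ has rank $m$ on $Q$, and fix $B=5+5\max_Q|\kappa|$. The controller is
\begin{equation}\label{dynlaw}
\begin{aligned}
u&=k(x)+\delta\,\Psi\big(c_i\kappa(x)-s/\delta^2,\ \kappa(x)\big),\\
\dot s&=g(x)^\dagger\big(\dot x-F(x)\big)+\delta^{-1/2}q\quad(t\ge\delta),\qquad s=0\ \text{ on }[0,\delta].
\end{aligned}
\end{equation}
The first term of $\dot s$ is integrated along the measured path, so $s$ is a causal function of the state. We use two choices of $q$. The first is
\begin{equation}\label{qa}
q=s-\bar s,\qquad\dot{\bar s}=\delta^{-1/2}(s-\bar s),\qquad\bar s(0)=0 .
\end{equation}

The second applies when $A$ is an exponentially stable manifold. Let $\varrho$ be smooth, positive off $A$ and equal to $|x|_A^2$ near $A$. For large $T$, the function $V_1(x)=\int_0^T\varrho(\Phi_tx)\,dt$ is comparable to $|x|_A^2$ on $Q$ and satisfies $\nabla V_1F\le-\varrho/2$ there. Extend it smoothly outside $Q$, and set
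\begin{equation}\label{qb}
q=\sat_{\delta^2}\big((\nabla V_1\,g)^\top(\xi)\big),\qquad\xi=x-g(x)s .
\end{equation}
In both cases $|\tilde u|\le B\delta$, so Lemma~\ref{coarse} applies, and runs exist for all time as before.

\begin{theo}\label{dynamic}
Let Assumption~\ref{standing} hold, let $A$ be exponentially stable, and let $g$ have rank $m$ on $Q$. There are $C,\lambda>0$ such that the following hold for every $\epsilon>0$, all sufficiently small $\delta$, all $\tau\in\D_i(\delta)$ and all $t\ge0$.
\begin{enumerate}
\item[(a)] Every run under \eqref{dynlaw}, \eqref{qa} satisfies
\[
|x(t)|_A\le Ce^{-\lambda t}(|x(0)|_A+\delta)+C\|w\|+(2c_i\Gamma+\epsilon)\delta^2 .
\]
\item[(b)] Suppose in addition that $A$ is a manifold and that, for each $p\in A$, the inputs span at $\Phi_tp$ for a dense set of times $t$. Then every run under \eqref{dynlaw}, \eqref{qb} satisfies the same estimate with $c_i$ in place of $2c_i$.
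\end{enumerate}
\end{theo}
\begin{proof}
The set $Q$ is forward invariant for $F$ and is attracted uniformly to $A$. By exponential stability, some $\Phi_T$ at least halves $|x|_A$ on $Q$. Gronwall's inequality on successive intervals of length $T$ then shows that every absolutely continuous curve $\xi$ in $Q$ satisfies
\begin{equation}\label{robust}
|\xi(t)|_A\le Ce^{-\lambda(t-t_0)}|\xi(t_0)|_A+C\operatorname*{ess\,sup}_{[t_0,t]}|\dot\xi-F(\xi)| .
\end{equation}
Write $J(t)=e^{-\lambda t}(|x(0)|_A+\delta)+\|w\|$. The estimates are immediate on $[0,\delta]$. Let $\nu_0>0$ be a small constant. If $\|w\|\ge\nu_0\delta$, then $|\dot x-F(x)|\le C\|w\|$ for $t\ge\delta$, and \eqref{robust} with $\xi=x$ proves both parts. Assume from now on that $\|w\|<\nu_0\delta$.

\emph{Step 1: the fast variable.} Put $Z=c_i\kappa(x)-s/\delta^2$, and let a prime denote differentiation in $t/\delta$. We have $\dot s=e+\delta^{-1/2}q+O(\|w\|)$. By \eqref{efine}, for $t\ge2\delta$, $Z$ satisfies \eqref{fasteq} in the scaled time, with $a=\kappa(x)$ and
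\[
P=O(\delta+\|w\|/\delta)-\delta^{-3/2}q .
\]
Let $R$ be large. As long as $|Z|\le R$, both choices of $q$ satisfy $|q|\le2(R+B)\delta^2$. For small $\nu_0$ and $\delta$ we then have $|P|\le1$. We also have $|Z'|\le C_2$ from time $0$ on, with $C_2$ independent of $R$. Thus $|Z|<R/2$ on $[0,2\delta]$. At a later time with $|Z|\ge R/2$, the delayed value of $\Psi$ is $BZ/|Z|+O(R^{-1})$, and so
\[
|Z|'\le-B+B/5+1+O(R^{-1})<0 .
\]
Hence $|Z|\le R$ forever, and $s$, $\bar s$ and $q$ are $O(\delta^2)$.

Fix $\epsilon'\in(0,1)$. If $J(t)<\delta^2$, then $t>\lambda^{-1}\log(1/\delta)$ and $P=O(\delta^{1/2})$. For small $\delta$, Lemma~\ref{fast} then gives
\begin{equation}\label{sbound}
\operatorname{dist}\big(s/\delta^2,\ [-c_i,c_i]\kappa(x)\big)\le\epsilon'\qquad\text{on }[t-1,t].
\end{equation}

\emph{Step 2: proof of (a).} Here $\dot q=e+O(\|w\|)$ and $\delta^{1/2}\dot{\bar s}=q$. Let $M(x)$ be the matrix with columns $DF\,g_j-Dg_j\,F$, where $g_j$ are the columns of $g$. Put
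\[
\xi=x-g(x)q-\delta^{1/2}M(x)\bar s .
\]
Then $|\xi-x|=O(\delta^2)$, so $\xi\in Q$. For $t\ge\delta$ we have $\dot x=F(x)+O(\delta)$, and differentiation gives
\[
\dot\xi=F(x)-DF(x)g(x)q+O(\|w\|+\delta^{5/2})=F(\xi)+O(\|w\|+\delta^{5/2}).
\]
By \eqref{robust}, $|\xi(t)|_A\le CJ(t)+C\delta^{5/2}$. This proves (a) if $J(t)\ge\delta^2$.

If $J(t)<\delta^2$, we use \eqref{sbound}. The value $\bar s(t)$ is an exponential average of $s$ with time constant $\delta^{1/2}$. So $\bar s(t)/\delta^2$ lies within $\epsilon'+O(\delta^{1/2})$ of $[-c_i,c_i]\kappa(x(t))$. For small $\delta$ it follows that $q(t)=\theta\delta^2\kappa(x(t))+O(\epsilon'\delta^2)$ with $|\theta|\le2c_i$. If $p\in A$ is nearest to $\xi(t)$, then
\begin{equation}\label{final}
x(t)=p+\theta\delta^2g(p)\kappa(p)+O\big(|\xi(t)|_A+\epsilon'\delta^2\big).
\end{equation}
Taking $\epsilon'$ small and using \eqref{Gamma} proves (a).

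\emph{Step 3: proof of (b).} For $t\ge\delta$, the variable $\xi=x-g(x)s$ satisfies
\[
\dot\xi=F(\xi)-\delta^{-1/2}g(\xi)q+O(\delta^2+\|w\|).
\]
Decreasing $\lambda$ if necessary, we obtain along $\xi$
\begin{equation}\label{V1}
\dot V_1\le-2\lambda V_1-\delta^{-1/2}\,\nabla V_1\,g\,q+C\sqrt{V_1}\,(\delta^2+\|w\|).
\end{equation}
By \eqref{qb}, $\nabla V_1\,g\,q\ge0$. Hence $|\xi(t)|_A\le CJ(t)+C\delta^2$, which proves (b) if $J(t)\ge\delta^2$.

Let $J(t)<\delta^2$. On $[t-1,t]$ both $|\xi|_A$ and $|\nabla V_1\,g|$ are $O(\delta^2)$, so $\nabla V_1\,g\,q\ge C^{-1}|\nabla V_1\,g|^2$. Let $\omega(p)$ be the minimum of $|g(p)^\top y|^2$ over unit normal vectors $y$ at $p$. This function is continuous, and it is positive exactly where the inputs span. Up to $O(|\xi|_A^2)$, the gradient of $V_1$ at $\xi$ is a normal vector at $\pi\xi$ of length comparable to $|\xi|_A$. Therefore $|\nabla V_1\,g|^2\ge C^{-1}\omega(\pi\xi)V_1-C|\xi|_A^4$, and \eqref{V1} gives
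\[
\dot V_1\le-C^{-1}\delta^{-1/2}\,\omega(\pi\xi)\,V_1+C\delta^4\qquad\text{on }[t-1,t].
\]
By hypothesis and compactness, $\int_0^{\epsilon'}\omega(\Phi_rp)\,dr$ has a positive minimum $2\omega_0$ over $p\in A$. On $[t-1,t]$ the curve $\pi\xi$ follows an orbit in $A$ up to $O(\delta)$. For small $\delta$, integration over $[t-\epsilon',t]$ thus gives
\[
V_1(\xi(t))\le C\delta^4\Big(\exp\big(-C^{-1}\omega_0\delta^{-1/2}\big)+\epsilon'\Big).
\]
So $|\xi(t)|_A\le C\sqrt{\epsilon'}\,\delta^2$ for small $\delta$. By \eqref{sbound}, formula \eqref{final} now holds with $|\theta|\le c_i$. Taking $\epsilon'$ small proves (b).
\end{proof}

Both controllers have $\tilde u=O(\delta)$. Combining Theorems~\ref{lower}--\ref{dynamic} therefore gives the least offset.

\begin{coro}\label{exact}
Suppose that the hypotheses of Theorem~\ref{static} or of Theorem~\ref{dynamic}(b) hold, and that every forward orbit in $A$ is dense in $A$. Then, with the constants \eqref{constants},
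\[
\lim_{\eta\to0}\ \limsup_{\delta\to0}\ \Big|\frac{\mu_i(\delta,\eta)}{\delta^2}-c_i\Gamma\Big|=0,\qquad i=1,2,3 .
\]
If the inputs are also transversal, then $\mu_i(\delta,\infty)=(c_i\Gamma+o(1))\,\delta^2$.
\end{coro}

\subsection{Comparative Review}
\begin{itemize}
\item The results of \cite{teel,sinha} keep the nominal feedback and show that the offset tends to zero with the delay. Proposition~\ref{nominal} shows that, when $\Gamma_0>0$, this feedback cannot do better than order $\delta$. Theorem~\ref{static} keeps the same gain and reaches order $\delta^2$. Those papers allow plants that are not affine in the input, and we do not. Also, the delay in \cite{sinha} is constant. Our upper bounds for $\D_2$ and $\D_3$ include constant delays, but our lower bound needs the delay to vary.

\item The order $\delta^2$ is known in sliding mode control, for a sliding variable of relative degree one. It is obtained under periodic sampling in \cite{su}, and by second-order sliding modes in \cite{levant93,levant05}; see \cite{zapf} for recent work on accuracy orders. Corrections of a nominal feedback for a known sampling period are developed in \cite{nesic}. To our knowledge, the optimal constants \eqref{constants}, the matching lower bounds over causal controllers, and the bound for arbitrary exponentially stable compact sets are new.

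\item Several parts of the design are borrowed. A square-root term appears in the super-twisting algorithm \cite{levant93}, and $b=\sqrt{2z}$ is the classical braking curve of the double integrator. The variable $s$ in \eqref{dynlaw} follows the idea of integral sliding modes \cite{utkin}, and \eqref{qb} is the usual $L_gV$ damping. What Lemmas~\ref{game} and~\ref{fast} add is that the braking curve, with the bias $c_i$, is optimal against each of the three delay classes.
\end{itemize}

\section{Comparison using Examples}\label{examples}
\subsection{Example 1: the Stuart--Landau oscillator}
Following the second example of \cite{sinha}, let $z\in\mathbb C$ and
\[
\dot z=u(t-\tau)+w,\qquad k(z)=(1-|z|^2+\mathrm i\omega)z,\qquad\omega\ne0 .
\]
Let $A$ be the unit circle. It is exponentially stable, and the inputs span everywhere. On $A$ we have $\kappa=-\omega^2z$, so $\Gamma=\Gamma_0=\omega^2$.

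Under the nominal feedback and the constant delay $\delta$, there is a rotating wave $Re^{\mathrm i\Omega t}$ with $\Omega\cos\Omega\delta=\omega$ and $R^2=1+\Omega\sin\Omega\delta$. Its distance from $A$ is $\frac12\omega^2\delta+O(\delta^2)$.

Put $R_\delta=1-c_i\omega^2\delta^2$. For $R_\delta\le|z|\le R_\delta+2\omega^2\delta^2$, the law \eqref{staticlaw} reads
\[
u=k(z)-|\omega|\sqrt{2(|z|-R_\delta)}\ \frac z{|z|}.
\]
To leading order it aims the velocity along the tangent from $z$ to the circle of radius $R_\delta$. Its offset is $(c_i+o(1))\omega^2\delta^2$. For $\omega=1$ and $\delta=0.01$, the leading terms are $5\times10^{-3}$ for the nominal feedback and $5.8\times10^{-5}$ for the new one under arbitrary delays.

If the phase must be tracked too, add an angle $\vartheta$ with $\dot\vartheta=\omega$, and take $A=\{z=e^{\mathrm i\vartheta}\}$ and $k=\mathrm i\omega e^{\mathrm i\vartheta}-(z-e^{\mathrm i\vartheta})$. Again $\Gamma=\omega^2$, and now the inputs both span and are transversal. Hence $(c_i+o(1))\omega^2\delta^2$ is the least offset over all causal controllers.

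\subsection{Example 2: an oscillator with one force input}
Consider
\[
\dot x_1=x_2,\qquad\dot x_2=-x_1^3+u(t-\tau)+w,\qquad k(x)=x_1^3-x_1+(1-|x|^2)x_2 .
\]
In the nominal loop, $\frac d{dt}(|x|^2-1)=-2x_2^2(|x|^2-1)$, and the unit circle is an exponentially stable periodic orbit. The input spans except at $(\pm1,0)$, so Theorem~\ref{dynamic}(b) applies. On the circle $|a|=x_2^2\,|3x_1^2-1|$, so $\Gamma=1$. In the sense of Corollary~\ref{exact}, the least offsets for the three classes are asymptotic to $\delta^2/4$, $\delta^2/2$ and $7\delta^2/12$. The requirement of small corrections matters here, since an unrestricted controller could park the state at $(1,0)\in A$.

\subsection{Example 3: the factor two}
Let $\vartheta$ be an angle, let $K\ge1$, and consider
\[
\dot\vartheta=1,\qquad\dot x_1=-x_1+Kx_2,\qquad\dot x_2=u(t-\tau)-\sin\vartheta,
\]
with $k=\sin\vartheta-x_2$ and $A=\{x_1=x_2=0\}$. The input is transversal but does not span, and $\Gamma=1$. For the class $\D_1$, Theorem~\ref{dynamic}(a) gives the offset $(\frac12+o(1))\delta^2$.

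Suppose that a controller has offset below $\mu\le\delta^2$. Apply Steps 1 and 2 of the proof of Theorem~\ref{lower}, and shift time so that $\vartheta=t$. Sample with a very small period on $[0,K^{-1/2}]$. The possibility of holding at a sampling instant $t_j$ forces
\[
-\mu\le x_2(t_j)+\delta\big(u(t_j)-\sin t_j\big)-\tfrac12\delta^2\cos t_j+O(\delta^3).
\]
Average over $j$ and let the period tend to zero. The equation for $x_1$ bounds the mean of $x_2$ by $3\mu K^{-1/2}$. The equation for $x_2$ bounds the mean of $u(t_j)-\sin t_j$ by $2\mu K^{1/2}$. Hence
\[
\liminf_{\delta\to0}\frac{\mu_1(\delta,\infty)}{\delta^2}\ge\frac{\cos(K^{-1/2})}{2+6K^{-1/2}} .
\]
The right side tends to $\frac12=2c_1\Gamma$ as $K\to\infty$. So for sampling, the factor two in Theorem~\ref{dynamic}(a) cannot be replaced by a smaller universal number.

\section{Conclusion}\label{conclusion}
For smooth input-affine plants with independent input directions, a correction of size $O(\delta)$ reduces the offset of any exponentially stable compact set to $O(\delta^2)$. For periodic orbits and quasi-periodic tori under the hypotheses of Corollary~\ref{exact}, the least offset is asymptotically $\frac14$, $\frac12$ or $\frac7{12}$ times $\Gamma\delta^2$, according to the class of delays.

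Three limitations remain. Without the spanning condition, the constant for these sets is determined only up to a factor two. For manifolds with orbits that are not dense, the lower bound involves $\Gamma_0$, which can be smaller than $\Gamma$. Finally, the results assume exact state measurement, and the compactness argument in Lemma~\ref{fast} gives no explicit range of $\delta$.

\end{document}
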